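# Dynamic Average Diffusion with Independent Coordinate Updates: Tight Tracking Bounds on Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network tracks the average of deterministic time-varying signals in $\mathbb R^N$, $N\ge2$, while each agent observes and shares one independently chosen entry per iteration. Ying, Yuan and Sayed proposed a push-sum method for this task and stated that its expected error vanishes whenever the signals converge. We show that this fails for some admissible combination matrices. We then prove a stronger statement after a change that leaves every message intact: an agent skips the final division while its weight is below $1/2$. For every symmetric doubly stochastic matrix on a connected graph, all moments of the error then vanish whenever the signal increments do. The bounds have explicit time scales, and their constants depend only on the order of the moment. For signals that start at zero and move by at most $\epsilon$ per step, the worst-case error of this method has exact order $\epsilon\tau$, where $\tau$ is the mixing time of the mean recursion. For the unmodified method with positive self-weights, one exponent determines exactly which moments converge for all convergent signals. We compute it in closed form when all edge weights are equal.

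**Keywords:** dynamic average diffusion, push-sum algorithm, random coordinate updates, tracking error, mixing time.

## 1. INTRODUCTION AND MOTIVATION

Each of $K$ networked agents receives a signal $r_{k,i}\in\mathbb R^N$, where $k$ labels the agent and $i$ the iteration. Using only exchanges with its neighbors, every agent must follow
$$\bar r_i=\frac1K\sum_{k=1}^K r_{k,i}.$$
This is the dynamic averaging problem [2], which underlies gradient tracking and learning from distributed features. When $N$ is large, observing and sending whole vectors is expensive.

Ying, Yuan and Sayed [1] gave two methods that handle one random entry per iteration. In their Algorithm 3 all agents select the same entry. For that method they give an explicit rate and a steady-state error bound. In their Algorithm 4 the selections are independent, and a push-sum weight corrects the resulting imbalance. Their main result [1, Thm. 2] states that its output satisfies
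$$\mathbb E\|x_{k,i}-\bar r_i\|_\infty\to0\qquad\text{if every signal converges.}\tag{1}$$
It comes with no closed-form rate and no bound for signals that keep moving. Its proof also divides by a random weight that has no positive lower bound, and Section 2.2 shows that (1) can fail.

We prove the following for symmetric doubly stochastic matrices on connected graphs, deterministic signals, and $N\ge2$.

- **A stronger theorem for a guarded output.** Let an agent keep its previous output while its weight is below $1/2$. Then every moment of the error vanishes whenever the increments vanish. If the increments are at most $\epsilon$ per entry, the steady-state error per entry is $O(\epsilon\tau)$ at every agent and $O(\epsilon N/g)$ on average over the agents. Here $g$ is the spectral gap and $\tau$ is the mixing time of the mean recursion. The constants depend only on the order of the moment (Theorem 1).
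- **Tightness on each such network.** The worst-case error of this method is also at least of order $\epsilon\tau$. The same lower bound holds for the synchronized method, so independent selection costs at most a constant factor in the worst case (Theorem 2).
- **The exact range of the unmodified method.** With positive self-weights, there is an exponent $\kappa$ such that the $s$-th moment of the error vanishes for all convergent signals if and only if $s<\kappa$ (Theorem 3). For Metropolis weights and $N$ larger than the maximum degree, $1<\kappa<2$. In that case (1) is true, but mean-square convergence can fail (Corollary 2).

**Related works:** Three lines of work bear on these results.

1) *Block-wise tracking.* Apart from [1], the closest work is that of Notarnicola, Sun, Scutari and Notarstefano [4, Sec. III]. They obtain a geometric convolution bound for block-wise perturbed push-sum from the analysis in [3]. They assume that every block is selected within every window of a fixed length. This bounds the weights from below, but it excludes independent sampling, and the constants depend on the network.

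2) *Push-sum with random matrices.* For static signals, convergence goes back to [5, 6], and rates are studied in [7, 8]. A static push-sum ratio stays in the convex hull of the initial data, so small weights cannot make it large. With moving signals they can. Rezaeinia and Gharesifard [9] identified this obstacle for subgradient-push and introduced a test on the weights that changes which transmissions take place. Our test affects only the output.

3) *Mass redistribution processes.* The weights form a discrete-time potlatch process, whose dual is the smoothing process [10]. Banerjee and Burdzy [11] and Elboim, Peres and Peretz [12] proved spectral-gap rates for these processes in continuous time. The energy and variance estimates in Lemma 1 are discrete-time versions of those in [12, Sec. 2]. We also use Khas'minskii's moment argument [13], the resolvent decomposition of Kipnis and Varadhan [14], and, in Lemma 6, a stopping argument modeled on Junk's work on directed polymers [15].

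Compressed gossip [16] and its accelerated forms [17] save communication through different recursions. The accelerated forms depend more favorably on the spectral gap for static averaging. Our lower bound concerns the recursions studied here, and we do not claim optimality among all algorithms.

**Notation:** The vector of ones is $\mathbf 1$, the indicator vector of a set $S$ is $\mathbf 1_S$, and the $k$-th unit vector is $\delta_k$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the maximum norm or the maximum absolute row sum. For a random variable, $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$. Inequalities, quotients and absolute values of vectors are entrywise. The indicator of an event is $\mathbb I[\cdot]$. Positive constants $c,C$ may change from line to line.

## 2. MOTIVATION OF THE GUARDED ALGORITHM

### 2.1 Review of independent random updates

The following assumption is in force throughout.

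**Assumption 1 (Topology and sampling).** We have $K,N\ge2$. The matrix $A=[a_{\ell k}]$ is nonnegative, symmetric and doubly stochastic, and its graph is connected. The signals are deterministic. The selected entries are uniform on $\{1,\dots,N\}$ and independent across agents and iterations. $\square$

The recursions do not couple different entries. We therefore fix one entry and drop its index, so that $r_i\in\mathbb R^K$ lists that entry across the agents. Call agent $k$ *active* at time $i$ if it selects this entry, and let $\xi_{k,i}$ be the indicator of that event. The $\xi_{k,i}$ are independent Bernoulli variables with mean $q=1/N\le1/2$. Put
$$D_i=\operatorname{diag}(\xi_{1,i},\dots,\xi_{K,i}),\qquad L=I-A,\qquad M_i=I-LD_i.$$
Each $M_i$ is nonnegative and column stochastic. Starting from $w_0=v_0=r_0$ and $p_0=\mathbf 1$, Algorithm 4 of [1] is
$$
\begin{aligned}
w_i&=(I-D_i)w_{i-1}+AD_i(w_{i-1}+r_i-v_{i-1}),\\
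v_i&=(I-D_i)v_{i-1}+D_ir_i,\\
p_i&=M_ip_{i-1},
\end{aligned}\tag{2}
$$
with the *plain output* $x_i=w_i/p_i$. The synchronized method is the same recursion with a single Bernoulli variable shared by all agents. In that case $p_i=\mathbf 1$.

Define the increments $d_i=r_i-r_{i-1}$, the lags $b_i=r_i-v_i$, and the products $\Phi_{i,j}=M_i\cdots M_{j+1}$, with $\Phi_{i,i}=I$. From (2),
$$b_i=(I-D_i)(b_{i-1}+d_i),\qquad w_i+b_i=M_i(w_{i-1}+b_{i-1}+d_i).\tag{3}$$
Hence
$$w_i+b_i=\Phi_{i,0}r_0+\sum_{j=1}^i\Phi_{i,j-1}d_j.\tag{4}$$

### 2.2 Failure of the plain division

If $a_{kk}=0$ for some $k$, then $p_{k,1}=0$ with positive probability and the plain output is undefined. Positive self-weights do not suffice for (1) either.

Take $K=N=2$, $a_{11}=a_{22}=1/8$, and $r_{k,i}=(3/4)^i$. All hypotheses of [1, Thm. 2] hold. With probability $4^{-i}$, agent 1 is the only active agent at times $1,\dots,i$. On this event, for $1\le j\le i$,
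$$p_{1,j}=8^{-j},\qquad x_{1,j}-x_{1,j-1}=\frac{d_{1,j}}{p_{1,j-1}}=-\frac{6^{j-1}}4.$$
Thus $x_{1,i}=1-(6^i-1)/20$ on this event, and
$$\mathbb E|x_{1,i}-\bar r_i|\ge\frac{6^i-21}{20\cdot4^i}\longrightarrow\infty.$$

### 2.3 Guarded division

The output is never fed back into (2). It can therefore be changed without changing any observation or message.

> **Algorithm 1 [Dynamic average diffusion with guarded division]**
>
> **Initialization:** $w_0=v_0=\hat x_0=r_0$ and $p_0=\mathbf 1$.
>
> **Repeat for** $i=1,2,\dots$: run (2). Then, for each agent and entry, set
> $$\hat x_{k,i}=\begin{cases}w_{k,i}/p_{k,i},&p_{k,i}\ge1/2,\\ \hat x_{k,i-1},&p_{k,i}<1/2.\end{cases}$$

Equivalently, $\hat x_{k,i}=w_{k,J}/p_{k,J}$, where
$$J=J_{k,i}=\max\{j\le i:\ p_{k,j}\ge1/2\}.$$
The denominator is now harmless, but the output may be old. The analysis must control both the undivided error $e_i=w_i-\bar r_ip_i$ and the age $i-J$.

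## 3. CONVERGENCE ANALYSIS

Let $g=1-\lambda_2(A)\in(0,2]$, where $\lambda_2$ is the second largest eigenvalue. Define
$$\bar A=\mathbb EM_i=I-qL,\qquad \Pi=\frac1K\mathbf 1\mathbf 1^{\mathsf T},\qquad \tau=\min\Big\{t\ge1:\|\bar A^t-\Pi\|_\infty\le\frac12\Big\}.$$
The matrix $\bar A$ is positive semidefinite because $q\le1/2$. The spectral theorem and submultiplicativity give
$$\|\bar A^t-\Pi\|=(1-qg)^t,\qquad \|\bar A^t-\Pi\|_\infty\le4\cdot2^{-t/\tau}.\tag{5}$$
A symmetric matrix $B$ satisfies $\|B\|\le\|B\|_\infty\le\sqrt K\|B\|$, so
$$\frac N{2g}\le\tau\le\Big\lceil\frac Ng\log(2\sqrt K)\Big\rceil.$$

We treat two error measures together. For a random vector $y\in\mathbb R^K$, the pair $([y]_s,T)$ denotes either
$$[y]_s=\max_k\|y_k\|_{L^s},\qquad T=\tau,\tag{6a}$$
or
$$[y]_s=\Big(\frac1K\sum_k\mathbb E|y_k|^s\Big)^{1/s},\qquad T=N/g.\tag{6b}$$
In both cases $T\ge1$ and $1/T\le2qg\le4q$. The signals enter our bounds through
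$$\epsilon_0=\|r_0-\bar r_0\mathbf 1\|_\infty,\qquad \epsilon_j=\|d_j\|_\infty\ \ (j\ge1),\qquad R_i(c)=\sum_{j=0}^ie^{-c(i-j)/T}\epsilon_j.$$

### 3.1 Time-reversed push-sum

Let $\mathcal E(f)=\langle f,Lf\rangle$. Note that $\mathcal E(\delta_k)\le1$ and $\|Lf\|^2\ge g\,\mathcal E(f)$.

**Lemma 1 (Energy dissipation).** Let $D'_1,D'_2,\dots$ be independent copies of $D_1$. For deterministic $f_0$, put $f_t=(I-D'_tL)f_{t-1}$.

(a) The sequence $\mathcal E(f_t)$ is nonincreasing on every sample path, and $\mathbb E\,\mathcal E(f_t)\le e^{-qgt/2}\mathcal E(f_0)$.

(b) For deterministic vectors $h_u$ with $\|h_u\|_\infty\le1$, the martingale
$$Y_t=\sum_{u=1}^t\langle h_u,(D'_u-qI)Lf_{u-1}\rangle$$
satisfies, for all $t$ and all $y\ge0$,
$$\mathbb EY_t^2\le\mathcal E(f_0),\qquad \mathbb P\big(|Y_t|>y\sqrt{\mathcal E(f_0)}\big)\le3e^{-y/4}.$$

**Proof:** Write $z=Lf$. For a diagonal zero-one matrix $D$,
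$$\mathcal E(f-Dz)=\mathcal E(f)-\langle Dz,(I+A)Dz\rangle.$$
Since $I+A\succeq0$, the energy cannot increase. Moreover,
$$\mathbb E[D_1(I+A)D_1]=q^2(I+A)+q(1-q)\operatorname{diag}(1+a_{kk})\succeq q(1-q)I.$$
Let $\mathcal G_t$ be generated by $D'_1,\dots,D'_t$, and put $\zeta_t=q(1-q)\|Lf_t\|^2$. Then
$$\mathbb E[\mathcal E(f_{t+1})\mid\mathcal G_t]\le\mathcal E(f_t)-\zeta_t\le(1-qg/2)\,\mathcal E(f_t).\tag{7}$$
This proves (a).

Part (b) is trivial if $\mathcal E(f_0)=0$, so normalize $\mathcal E(f_0)=1$. Summing (7) gives
$$\mathbb E\Big[\sum_{u\ge t}\zeta_u\ \Big|\ \mathcal G_t\Big]\le\mathcal E(f_t)\le1.$$
With $V_t=\sum_{u<t}\zeta_u$, we obtain $\mathbb EY_t^2\le\mathbb EV_t\le1$. For every integer $m\ge1$, successive conditioning, starting with the largest index, gives
$$\mathbb EV_t^m\le m!\ \mathbb E\sum_{u_1\le\dots\le u_m}\zeta_{u_1}\cdots\zeta_{u_m}\le m!.$$
Hence $\mathbb Ee^{V_t/4}\le4/3$.

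By Cauchy–Schwarz, $|(Lf_u)_\ell|^2\le\mathcal E(\delta_\ell)\mathcal E(f_u)\le1$. A Bernoulli variable $\xi$ with mean $q$ satisfies $\mathbb Ee^{a(\xi-q)}\le e^{a^2q(1-q)}$ for $|a|\le1$. By independence across agents, both processes $e^{\pm Y_t/2-V_t/4}$ are supermartingales. Therefore
$$\mathbb Ee^{\pm Y_t/4}\le\big(\mathbb Ee^{\pm Y_t/2-V_t/4}\big)^{1/2}\big(\mathbb Ee^{V_t/4}\big)^{1/2}\le\sqrt{4/3}.$$
Markov's inequality completes the proof. $\blacksquare$

With $D'_u=D_{i+1-u}$ we have $f_t=\Phi_{i,i-t}^{\mathsf T}f_0$ for $t\le i$, and so $\langle f_i,\mathbf 1\rangle=\langle f_0,p_i\rangle$. Since $L\mathbf 1=0$, the choice $h_u=-\mathbf 1$ gives $Y_t=\langle f_t-f_0,\mathbf 1\rangle$. Thus every deterministic $f$ satisfies
$$\mathbb P\big(|\langle f,p_i-\mathbf 1\rangle|>y\sqrt{\mathcal E(f)}\big)\le3e^{-y/4}.\tag{8}$$
Taking $f_0=\delta_k$ also gives
$$\mathbb Ep_{k,i}=1,\qquad \operatorname{Var}p_{k,i}\le1,\qquad \|p_{k,i}\|_{L^m}\le C_m,\tag{9}$$
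where $C_m$ depends only on $m$.

### 3.2 The error before division

**Lemma 2 (Undivided error).** For each $m\ge2$ there are $c,C$, depending only on $m$, such that $[e_i]_m\le CR_i(c)$ for all $i$.

**Proof:** Write $\bar d_j=\bar r_j-\bar r_{j-1}$. By (4),
$$e_i=\Phi_{i,0}(I-\Pi)r_0+\sum_{j=1}^i\Big(\Phi_{i,j-1}(I-\Pi)d_j+\bar d_j(\Phi_{i,j-1}\mathbf 1-p_i)\Big)-b_i.\tag{10}$$
By (3), $b_{k,i}=\sum_{j=1}^id_{k,j}\prod_{u=j}^i(1-\xi_{k,u})$. Hence
$$[b_i]_m\le\sum_{j=1}^ie^{-q(i-j)/m}\epsilon_j\le R_i\big(1/(4m)\big).$$
We also have $\|(I-\Pi)d_j\|_\infty\le2\epsilon_j$ and $|\bar d_j|\le\epsilon_j$. By the triangle inequality in (10), it suffices to prove
$$[\Phi_{i,i-t}\mathbf 1-p_i]_m+[\Phi_{i,i-t}h]_m\le Ce^{-ct/T}\tag{11}$$
for $0\le t\le i$ and every $h$ with $\Pi h=0$ and $\|h\|_\infty\le1$.

Fix $k$ and let $f_u=\Phi_{i,i-u}^{\mathsf T}\delta_k$. Because $\mathcal E(f_u)\le1$, Lemma 1(a) gives
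$$\|\mathcal E(f_u)^{1/2}\|_{L^m}\le e^{-qgu/(2m)}.\tag{12}$$
The $k$-th entry of the first vector in (11) is $\langle f_t-f_i,\mathbf 1\rangle$. Apply Lemma 1(b) conditionally on $\mathcal G_t$, and then use (12). The $L^m$ norm of this entry is at most $Ce^{-qgt/(2m)}$.

For the second vector, put $X_u=\langle f_u,\bar A^{t-u}h\rangle$. Then $X_t=(\Phi_{i,i-t}h)_k$ and
$$X_u-X_{u-1}=-\langle\bar A^{t-u}h,(D'_u-qI)Lf_{u-1}\rangle.$$
Let $t'=\lfloor t/2\rfloor$. The same conditional argument, now at time $t'$, gives
$$\|X_t-X_{t'}\|_{L^m}\le Ce^{-qgt/(4m)}.$$
Since $f_{t'}\ge0$ and $\mathbb Ef_{t'}=\bar A^{t'}\delta_k$,
$$\mathbb E|X_{t'}|\le\chi_k:=\big(\bar A^{t'}|\bar A^{t-t'}h|\big)_k.$$
Also $|X_{t'}|\le\langle f_{t'},\mathbf 1\rangle$, and the latter has the law of $p_{k,t'}$. Cauchy–Schwarz and (9) give
$$\mathbb E|X_{t'}|^m\le(\mathbb E|X_{t'}|)^{1/2}(\mathbb E|X_{t'}|^{2m-1})^{1/2}\le C\chi_k^{1/2}.$$
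Finally, (5) and double stochasticity yield
$$\max_k\chi_k\le4\cdot2^{-t/(2\tau)},\qquad \frac1K\sum_k\chi_k\le\frac{\|\bar A^{t-t'}h\|}{\sqrt K}\le e^{-qgt/2}.$$
The first bound proves (11) for (6a). The second, with Jensen's inequality, proves it for (6b). $\blacksquare$

### 3.3 The age of the guarded output

An agent with a small weight can send little weight. We show that conservation of mass forces it to send a substantial amount over any window much longer than $N$, with high probability and whatever the size of the network.

**Lemma 3 (Recovery of the weights).** Let $\psi(t)=\sqrt{qt}+qgt$. There are absolute constants $c,C$ such that
$$\mathbb P(i-J_{k,i}\ge t)\le Ce^{-c\psi(t)}$$
for all $k$, all $i$ and all integers $t\ge0$.

**Proof:** Put $\theta=qt$. The claim is trivial if $t>i$ or $\theta<1$. We therefore assume $t\le i$ and $\theta\ge1$, so that $\psi(t)\le3\theta$.

Let $W=\{i-t+1,\dots,i\}$ and $U=\sum_{j\in W}D_{j+1}p_j$. Summing the recursion for $p$ gives $LU=p_{i-t+1}-p_{i+1}$. Define
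$$\nu=(I+\theta L)^{-1}\delta_k=\frac1{1+\theta}\sum_{u\ge0}\Big(\frac\theta{1+\theta}\Big)^uA^u\delta_k.$$
This is a probability vector, and $\delta_k=\nu+\theta L\nu$. Consequently
$$U_k=\langle\nu,U\rangle+\theta\langle\nu,p_{i-t+1}-p_{i+1}\rangle.\tag{13}$$
By the spectral theorem and $g\le2$,
$$\mathcal E(\nu)\le\sup_{\lambda\ge g}\frac\lambda{(1+\theta\lambda)^2}\le\frac1{\theta(1+\theta g)}\le\frac4{\psi(t)^2}.$$

Call a time $j$ *good* if $|\langle\nu,p_j\rangle-1|\le1/20$. By (8), each time fails to be good with probability at most $\varrho=3e^{-\psi(t)/160}$. By Markov's inequality, the following holds outside an event of probability $22\varrho$: at least $19t/20$ times in $W$ are good, and so are $i-t+1$ and $i+1$.

Next consider
$$X=\sum_{j\in W}\mathbb I[j\text{ is good}]\,\langle\nu,(D_{j+1}-qI)p_j\rangle.$$
Whether $j$ is good is determined before $D_{j+1}$ is drawn. At a good time, the coefficients $\nu_\ell p_{\ell,j}$ are nonnegative and their squares sum to at most $(21/20)^2<2$. For $a\ge0$ we have $\mathbb Ee^{-a(\xi-q)}\le e^{qa^2/2}$. Successive conditioning therefore gives $\mathbb Ee^{-\eta X}\le e^{\theta\eta^2}$ for $\eta\ge0$. With $\eta=1/40$,
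$$\mathbb P(X\le-\theta/20)\le e^{-\theta/1600}.$$
The times that are not good contribute nonnegative terms to $\langle\nu,U\rangle$. Outside the two exceptional events, (13) thus gives
$$U_k\ge\theta\Big[\Big(\frac{19}{20}\Big)^2-\frac1{20}-\frac2{20}\Big]>\frac{3\theta}4.$$

On the other hand, if $i-J_{k,i}\ge t$, then $p_{k,j}<1/2$ throughout $W$. In that case $U_k\le\frac12\sum_{j\in W}\xi_{k,j+1}$. By Chernoff's bound, the right side exceeds $3\theta/4$ with probability at most $e^{-\theta/12}$. Altogether,
$$\mathbb P(i-J_{k,i}\ge t)\le22\varrho+e^{-\theta/1600}+e^{-\theta/12},$$
which has the required form. $\blacksquare$

### 3.4 Convergence of Algorithm 1

**Theorem 1 (Tracking with guarded division).** Suppose Assumption 1 holds. For every $s\ge1$ there are $c_s,C_s>0$, depending only on $s$, such that for all signals and all $i$,
$$\max_k\|\hat x_{k,i}-\bar r_i\|_{L^s}\le C_s\sum_{j=0}^ie^{-c_s(i-j)/\tau}\epsilon_j,\tag{14}$$
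$$\Big(\frac1K\sum_k\mathbb E|\hat x_{k,i}-\bar r_i|^s\Big)^{1/s}\le C_s\sum_{j=0}^ie^{-c_sg(i-j)/N}\epsilon_j.\tag{15}$$

**Proof:** With $J=J_{k,i}$,
$$|\hat x_{k,i}-\bar r_i|\le2|e_{k,J}|+\sum_{j=1}^i\epsilon_j\,\mathbb I[J<j].\tag{16}$$
By Lemma 3, the $L^s$ norm of the sum is at most $C\sum_je^{-cqg(i-j)}\epsilon_j$. Since $qg\ge1/(2T)$, this has the required form.

It remains to bound $e_{k,J}$. Lemma 3 provides an absolute constant $c_1>0$ with $\mathbb Ee^{c_1\psi(i-J)}\le C$. An agent's weight can fall only when that agent is active. Hence $J=j<i$ forces $\xi_{k,j+1}=1$, an event of probability $q$ that is independent of $e_{k,j}$. By Cauchy–Schwarz,
$$
\begin{aligned}
(\mathbb E|e_{k,J}|^s)^2&\le C\,\mathbb E\big[|e_{k,J}|^{2s}e^{-c_1\psi(i-J)}\big]\\
&\le C\Big(\mathbb E|e_{k,i}|^{2s}+q\sum_{j<i}e^{-c_1\psi(i-j)}\,\mathbb E|e_{k,j}|^{2s}\Big).
\end{aligned}\tag{17}
$$
Apply Lemma 2 with $m=2s$, and decrease its constant $c$ so that $c\le c_1/(4s)$. For $j\le i$ we then have
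$$R_j(c)^{2s}\le e^{2sc(i-j)/T}R_i(c)^{2s}\le e^{c_1qg(i-j)}R_i(c)^{2s}.$$
Take the maximum of (17) over $k$, or its average followed by Jensen's inequality. In either case,
$$\big[(e_{k,J_{k,i}})_k\big]_s^{2s}\le CR_i(c)^{2s}\Big(1+q\sum_{t\ge1}e^{-c_1\sqrt{qt}}\Big).$$
The last factor is at most $1+\int_0^\infty e^{-c_1\sqrt y}\,dy$, an absolute constant. Substituting in (16) proves both bounds. $\blacksquare$

**Corollary 1 (Vanishing and bounded perturbations).** Under Assumption 1, the following hold for every $s\ge1$, with constants depending only on $s$.

(a) If $\epsilon_i\to0$, then $\mathbb E|\hat x_{k,i}-\bar r_i|^s\to0$ for every $k$.

(b) If $\sum_i\epsilon_i^s<\infty$, then $\hat x_{k,i}-\bar r_i\to0$ almost surely.

(c) If $\limsup_i\epsilon_i\le\epsilon$, the upper limits of the left sides of (14) and (15) are at most $C\epsilon\tau$ and $C\epsilon N/g$, respectively.

(d) For static signals, the left side of (15) is at most $Ce^{-cgi/N}\epsilon_0$.

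**Proof:** Parts (a), (c) and (d) follow from Theorem 1 and $\sum_{t\ge0}e^{-ct/T}\le1+T/c$. For (b), Young's convolution inequality gives $\sum_iR_i(c)^s<\infty$. Hence $\sum_i|\hat x_{k,i}-\bar r_i|^s$ has finite expectation. $\blacksquare$

Summing (a) over the $N$ entries gives (1) for the guarded output, in every moment. The signals need not converge or even be bounded. The order $\epsilon N/g$ and the time scale $N/g$ correspond to those given in [1, Cor. 1 and Thm. 1] for synchronized selection.

**Theorem 2 (Matching lower bound).** Suppose Assumption 1 holds, and let $\epsilon>0$. There are signals with $r_0=0$ and $\epsilon_j\le\epsilon$ for all $j$, an agent $k$ and a time $i$ such that
$$\mathbb P\big(|\hat x_{k,i}-\bar r_i|\ge\epsilon\tau/960\big)\ge1/10.$$
The same holds for the plain output, when it is defined, and for the synchronized method.

**Proof:** Let $\bar\delta(t)$ be the largest total variation distance between two rows of $\bar A^t$. We use the standard facts [18, Ch. 4]
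$$\bar\delta(t+u)\le\bar\delta(t)\bar\delta(u),\qquad \|\bar A^t-\Pi\|_\infty\le2\bar\delta(t).$$
Put $t=\lfloor(\tau-1)/120\rfloor$.

Suppose first that $t\ge1$. Since $120t<\tau$, we have $\bar\delta(t)^{120}>1/4$, and hence $\bar\delta(t)>79/80$. There are therefore agents $k,\ell$ and a set $S$ with
$$(\bar A^t\mathbf 1_S)_k<1/80,\qquad(\bar A^t\mathbf 1_{S^c})_\ell<1/80.$$
After exchanging their roles if necessary, we may assume $|S|\ge K/2$.

Choose $d_j=\epsilon\bar A^{j-1}\mathbf 1_S$. Then $\bar r_t\ge\epsilon t/2$. By (3) and (4), both $b_t$ and $w_t+b_t$ are nonnegative, and
$$\mathbb E(w_{k,t}+b_{k,t})=\epsilon t(\bar A^t\mathbf 1_S)_k<\epsilon t/80.$$
Thus $w_{k,t}\le\epsilon t/8$ with probability at least $9/10$. By (9) and Cantelli's inequality, $p_{k,t}\ge1/2$ with probability at least $1/5$. With probability at least $1/10$ both events occur, and the output is then at most $\epsilon t/4$. The error is at least $\epsilon t/4\ge\epsilon\tau/960$, because $\tau\le240t$.

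If $t=0$, then $\tau\le120$, and we take $d_j=\epsilon\mathbf 1$. With probability at least $1/2$, a given agent $k$ is inactive at time 1. Its output is then $\epsilon y/(1+y)$, where $y=(AD_1\mathbf 1)_k\in[0,1]$. Its error is at least $\epsilon/2$.

The guarded and plain outputs agree on the events used above. For the synchronized method the mean recursion is the same and $p_i=\mathbf 1$, so the proof also applies to it. $\blacksquare$

Theorems 1 and 2 show that, for every $s\ge1$ and every network satisfying Assumption 1,
$$10^{-4}\,\epsilon\tau\ \le\ \sup_{r_0=0,\ \epsilon_j\le\epsilon}\ \sup_{k,i}\|\hat x_{k,i}-\bar r_i\|_{L^s}\ \le\ C_s\,\epsilon\tau.$$

### 3.5 Small push-sum weights

We now return to the plain output. By Section 2.2, the following assumption is needed for it to be defined.

**Assumption 2 (Self-weights).** We have $a_{kk}>0$ for every $k$. $\square$

Let $\alpha$ be the smallest positive entry of $A$, and let $\mathcal N_k=\{\ell\ne k:a_{\ell k}>0\}$. Define
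$$\kappa=\sup\Big\{s\ge0:\ \sup_{k,i}\mathbb E\,p_{k,i}^{-s}<\infty\Big\}.$$
For a nonempty set $B\subseteq\mathcal N_k$, write $a(k,B)=\sum_{\ell\in B}a_{\ell k}$ and
$$F_{k,B}(s)=(1-q)^{|B|}\big(1-q+q(1-a(k,B))^{-s}\big).$$
This function is convex and increasing. It equals one at
$$\sigma(k,B)=\frac{\log\big(N(1-q)^{-|B|}-N+1\big)}{-\log(1-a(k,B))}.\tag{18}$$
Set $\kappa_-=\min_{k,B}\sigma(k,B)$ and $\kappa_+=\min_k\sigma(k,\mathcal N_k)$. Both are positive and finite.

The next lemma bounds the joint Laplace transform of the weights by that of independent Gamma variables. We use it to remove the dependence on $K$.

**Lemma 4 (Gamma comparison).** Under Assumptions 1 and 2, let $\gamma=\alpha/2$. For every $f\ge0$ and every $i$,
$$\mathbb Ee^{-\gamma\langle f,p_i\rangle}\le\prod_k(1+f_k)^{-\gamma}.$$

**Proof:** Let $\phi(u)=(\alpha+(1-\alpha)u)^{-\gamma}$. We first show that $\phi(u)+\phi(1/u)\le2$ for $u>0$. For $t\ge0$, the derivative of $\phi(e^t)+\phi(e^{-t})$ is nonpositive exactly when
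$$(1+\gamma)\log\frac{\alpha+(1-\alpha)e^t}{\alpha+(1-\alpha)e^{-t}}\le2t.$$
The logarithm vanishes at zero and has derivative at most $2-\alpha$. Since $(1+\gamma)(2-\alpha)\le2$, the claim follows.

Write $A=\alpha I+(1-\alpha)P$, where $P$ is symmetric and stochastic. For a positive vector $y$, convexity of $\phi$ and symmetry of $P$ give
$$\sum_k\Big(\frac{y_k}{(Ay)_k}\Big)^\gamma\le\sum_{k,\ell}P_{k\ell}\,\phi(y_\ell/y_k)\le K.$$
The entries of $y'=(I-D_1L)y$ are independent, and $y'_k$ equals $(Ay)_k$ with probability $q$ and $y_k$ otherwise. Using $1+a\le e^a$,
$$\mathbb E\prod_k(y'_k)^{-\gamma}=\prod_ky_k^{-\gamma}\Big(1+q\Big[\Big(\frac{y_k}{(Ay)_k}\Big)^\gamma-1\Big]\Big)\le\prod_ky_k^{-\gamma}.$$
Iterate this $i$ times in reversed time, starting from $\mathbf 1+f$. The final vector is $\mathbf 1+\Phi_{i,0}^{\mathsf T}f$. The product of its entries is at most $e^{\langle f,p_i\rangle}$, which proves the lemma. $\blacksquare$

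**Lemma 5 (Negative moments).** Under Assumptions 1 and 2, $\kappa_-\le\kappa\le\kappa_+$. If $0<\eta<1$ and $0<s\le(1-\eta)\kappa_-$, then $\sup_{k,i}\mathbb Ep_{k,i}^{-s}$ is bounded by a constant depending only on $s,\eta,\alpha$.

**Proof:** Restricting to the event that all of $\mathcal N_k$ is inactive gives
$$\mathbb Ep_{k,i}^{-s}\ge F_{k,\mathcal N_k}(s)\,\mathbb Ep_{k,i-1}^{-s}.$$
Hence $\kappa\le\kappa_+$.

Now let $s\le(1-\eta)\kappa_-$. Since $F_{k,B}(0)\le1-q$, convexity gives $F_{k,B}(s)\le1-q\eta$ for all $k$ and $B$. For a nonempty set $S$ of agents, put
$$p_i(S)=\sum_{k\in S}p_{k,i},\qquad H_i(S)=\mathbb E\,p_i(S)^{-s}.$$
Suppose $S$ is a proper subset. Let $\partial S$ be the set of outside agents with a neighbor in $S$, and let $B_k=\mathcal N_k\setminus S$.

If all of $\partial S$ is inactive at time $i$, then
$$p_i(S)=\sum_{k\in S}p_{k,i-1}\big(1-\xi_{k,i}\,a(k,B_k)\big).$$
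Apply Jensen's inequality with weights $p_{k,i-1}/p_{i-1}(S)$. The contribution of this event to $H_i(S)$ is at most
$$(1-q)^{|\partial S|}\max_{k\in S}\big(1-q+q(1-a(k,B_k))^{-s}\big)\,H_{i-1}(S)\le(1-q\eta)H_{i-1}(S).$$
The last step uses that a maximizing $k$ has $\varnothing\ne B_k\subseteq\partial S$.

If some $\ell\in\partial S$ is active, then $p_i(S)\ge\alpha\,p_{i-1}(S\cup\{\ell\})$. Therefore
$$H_i(S)\le(1-q\eta)H_{i-1}(S)+q\alpha^{-s}\sum_{\ell\in\partial S}H_{i-1}(S\cup\{\ell\}).$$
Let $\bar H_m=\sup_i\max_{|S|=m}H_i(S)$. Since $H_0(S)\le1$ and $|\partial S|\le|S|/\alpha$, we obtain
$$\bar H_m\le\max\{1,\ m\,\alpha^{-s-1}\eta^{-1}\bar H_{m+1}\},\qquad m<K.\tag{19}$$

Conservation of mass gives $\bar H_K\le1$. If $\gamma|S|\ge s+1$, then Lemma 4 with $f=\theta\mathbf 1_S$ gives
$$H_i(S)=\frac{\gamma^s}{\Gamma(s)}\int_0^\infty\theta^{s-1}\,\mathbb Ee^{-\gamma\theta p_i(S)}\,d\theta\le\frac{\gamma^s}{\Gamma(s)}\int_0^\infty\frac{\theta^{s-1}\,d\theta}{(1+\theta)^{s+1}}=\frac{\gamma^s}{\Gamma(s+1)}.$$
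Iterating (19) downward from $m=\min\{K,\lceil(s+1)/\gamma\rceil\}$ bounds $\bar H_1$ in terms of $s,\eta,\alpha$ alone. Since $\eta$ is arbitrary, $\kappa\ge\kappa_-$. $\blacksquare$

**Lemma 6 (Occurrence of small weights).** Under Assumptions 1 and 2, there are $c_0,C_0>0$, depending on $A$ and $N$, such that
$$\mathbb P\big(\min_kp_{k,i}\le y\big)\ge c_0y^\kappa\qquad\text{for }0<y\le1\text{ and }i\ge C_0\log(2/y).$$

**Proof:** The vector $z_t=M_1M_2\cdots M_t\mathbf 1$ has the law of $p_t$ and is a martingale in $t$. Its minimum entry $\mu_t$ is a positive supermartingale. Nonnegativity of the matrices gives
$$\mu_{t+1}\ge\alpha\mu_t,\qquad \mu_{t+u}\ge\mu_t\,\min_k(M_{t+1}\cdots M_{t+u}\mathbf 1)_k.$$
Let $G(y)=\mathbb P(\inf_t\mu_t<y)$ for $0<y\le1$. At the first time that $\mu_t<y$, we have $\mu_t\ge\alpha y$. Restarting at that time shows that $G(\alpha yy')\le G(y)G(y')$ for $0<y'\le1$. By induction, $G((\alpha y)^j)\le G(y)^j$.

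Suppose that $G(y)<(\alpha y)^\kappa$ for some $y$. Then $G(y)\le(\alpha y)^s$ for some $s>\kappa$, and so
$$\mathbb P\big(p_{k,i}<(\alpha y)^j\big)\le(\alpha y)^{js}\qquad\text{for all }k,i,j.$$
This bounds the negative moments of every order below $s$, contrary to the definition of $\kappa$. Hence $G(y)\ge(\alpha y)^\kappa$ for all $y\in(0,1]$.

It remains to bound the time needed. Lemma 1, with $D'_u=D_u$ and $f_0=\delta_k$, gives $\mathbb E(z_{k,t}-z_{k,i})^2\le e^{-qgi/2}$ for $t\ge i$. By the martingale maximal inequality,
$$\mathbb P\Big(\sup_{t\ge i}\|z_t-z_i\|_\infty>y\Big)\le Ky^{-2}e^{-qgi/2}.$$
Outside this event, $\inf_t\mu_t<y$ implies $\mu_t<2y$ for some $t\le i$. Condition on the first such time. The supermartingale property and Markov's inequality then give $\mu_i\le4y$ with conditional probability at least $1/2$. Thus
$$\mathbb P(\mu_i\le4y)\ge\tfrac12\big((\alpha y)^\kappa-Ky^{-2}e^{-qgi/2}\big).$$
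Replace $y$ by $y/4$ and take $C_0$ large enough. $\blacksquare$

### 3.6 Convergence with the plain division

**Theorem 3 (Exact range of the plain output).** Suppose Assumptions 1 and 2 hold.

(a) For $0<s<\kappa$, the bounds (14) and (15) hold with $x$ in place of $\hat x$ and with constants depending on $s,A,N$. If $s\le(1-\eta)\kappa_-$ for some $\eta\in(0,1)$, the constants can be chosen to depend only on $s,\eta,\alpha$.

(b) For $s\ge\kappa$, the convergent signals $r_{k,i}=(-1)^i/\log(i+2)$ give
$$\limsup_{i\to\infty}\ \max_k\mathbb E|x_{k,i}-\bar r_i|^s=\infty.$$
For $s>\kappa$, the same is true of $r_{k,i}=\rho^i$ when $\rho<1$ is close enough to one.

(c) Let $\beta>0$. We have $x_i-\bar r_i\mathbf 1\to0$ almost surely for all signals with $\epsilon_i=O(i^{-\beta})$ if and only if $\beta\kappa>1$.

In particular, (1) holds for all convergent signals if and only if $\kappa>1$. Its mean-square version holds if and only if $\kappa>2$.

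**Proof:** (a) Choose $s'\in(s,\kappa)$ and put $m=\max\{2,(1/s-1/s')^{-1}\}$. Since $x_i-\bar r_i\mathbf 1=e_i/p_i$, Hölder's inequality gives
$$[x_i-\bar r_i\mathbf 1]_s\le[e_i]_m\,\max_k\|p_{k,i}^{-1}\|_{L^{s'}}.$$
Now apply Lemma 2. For the second assertion, take $s'=s(1-\eta/2)/(1-\eta)$ and use Lemma 5 with $\eta/2$.

(b) Suppose $k$ is the only active agent at times $i+1$ and $i+2$. Given the history up to time $i$, this has probability $\pi_0=q^2(1-q)^{2K-2}$, even if $k$ is chosen using that history. On this event, (2) gives
$$|x_{k,i+2}-x_{k,i+1}|=\frac{|d_{k,i+2}|}{a_{kk}\,p_{k,i}}\ge\frac{|d_{k,i+2}|}{p_{k,i}}.\tag{20}$$
Let $k$ minimize $p_{k,i}$. For signals common to all agents, (20) and Lemma 6 show that, for large $i$,
$$\mathbb E\|x_{i+2}-x_{i+1}\|_\infty^s\ge\pi_0\,\epsilon_{i+2}^s\,\mathbb E\big(\min_kp_{k,i}\big)^{-s}\ge\pi_0c_0s\,\epsilon_{i+2}^s\int_{2e^{-i/C_0}}^1y^{\kappa-s-1}\,dy.$$
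The integral grows linearly in $i$ if $s=\kappa$, and exponentially if $s>\kappa$. The right side therefore diverges for the stated signals. Since $\bar r_i$ is bounded and $K$ is finite, the $s$-th moments of the errors cannot all stay bounded.

(c) If $\beta\kappa>1$, choose $s\in(1/\beta,\kappa)$. Part (a) gives $\mathbb E|x_{k,i}-\bar r_i|^s=O(i^{-\beta s})$. This is summable, and almost sure convergence follows.

If $\beta\kappa\le1$, take $r_{k,i}=(-1)^i(i+1)^{-\beta}$. For each large integer $u$, put $y_u=2^{-\beta u}$. The interval $(2^u,2^{u+1}]$ contains at least $c2^u/u$ disjoint blocks of length $\lceil C_0\log(2/y_u)\rceil+2$. Call a block $\{j+1,\dots,i+2\}$ *successful* if both of the following hold:

- $\min_k(\Phi_{i,j}\mathbf 1)_k\le y_u$;
- the first agent attaining this minimum is the only active agent at times $i+1$ and $i+2$.

Success depends only on the selections within the block, so distinct blocks are independent. By Lemma 6, each succeeds with probability at least $\pi_0c_02^{-\beta\kappa u}\ge\pi_0c_02^{-u}$. Since $\sum_u1/u=\infty$, the Borel–Cantelli lemma gives infinitely many successes almost surely.

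Because $p_j\le K\mathbf 1$, the minimizing agent in a successful block has $p_{k,i}\le Ky_u$. Also $|d_{k,i+2}|\ge2^{-\beta}y_u$. By (20), its output jumps by at least $2^{-\beta}/K$. Since $\bar r_i\to0$, tracking fails almost surely. $\blacksquare$

## 4. EFFECT OF THE COMBINATION WEIGHTS

The choice of $A$ affects the bounds for Algorithm 1 only through $\tau$ and $g$. For the plain output it also determines which moments converge. Let $\Delta=\max_k|\mathcal N_k|$.

**Corollary 2 (Standard combination rules).** Suppose Assumptions 1 and 2 hold.

(a) If all edges have the same weight $\omega$, then
$$\kappa=\kappa_-=\frac{\log\big(N(1-1/N)^{-\Delta}-N+1\big)}{-\log(1-\omega\Delta)}.$$

(b) For the Metropolis rule, $a_{\ell k}=1/(1+\max\{|\mathcal N_k|,|\mathcal N_\ell|\})$ on edges, we have $\kappa>1$. If $N>\Delta$, then also $\kappa<2$.

(c) If $a_{kk}\ge1/\sqrt2$ for every $k$, then $\kappa>2$.

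**Proof:** Let $\Lambda(j)=\log(N(1-q)^{-j}-N+1)$ for real $j\ge0$. We have $\Lambda(0)=0$, and
$$\Lambda'(j)=\frac{-\log(1-q)}{1-(1-q)^{j+1}}$$
is decreasing, so $\Lambda$ is concave. Also $\Lambda(j)>\log(1+j)$ for $j\ge1$, because $(1-q)^{-j}>1+jq$.

(a) The function $-\log(1-\omega j)$ is convex and vanishes at zero. Hence (18) decreases with $|B|$. Its minimum is attained at the full neighborhood of an agent of degree $\Delta$. Thus $\kappa_-=\kappa_+$, and Lemma 5 applies.

(b) We have $a(k,B)\le|B|/(1+|B|)$. The denominator in (18) is therefore at most $\log(1+|B|)$, and $\kappa_->1$. An agent of degree $\Delta$ has self-weight $1/(1+\Delta)$, so $\kappa\le\Lambda(\Delta)/\log(1+\Delta)$. If $N\ge\Delta+1$, Bernoulli's inequality gives
$$e^{\Lambda(\Delta)}\le1+\frac\Delta{1-q\Delta}\le1+\Delta+\Delta^2<(1+\Delta)^2.$$

(c) The numerator in (18) exceeds $\log2$, and the denominator is at most $\frac12\log2$. $\blacksquare$

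For example, take a ring with all weights $1/3$ and $N=100$, the dimension used in the experiments of [1]. Then $\kappa\approx1.009$ for every ring size. The expected error of the plain output vanishes for convergent signals. Its mean-square error, however, is unbounded for some geometrically convergent signals. With the same messages, Algorithm 1 tracks all convergent signals in every moment.

## 5. CONCLUSION AND FUTURE WORKS

For symmetric doubly stochastic weights on a connected graph, guarding one division lets independent coordinate updates track any deterministic signal with vanishing increments, in every moment. Under bounded increments and zero initial data, the worst-case error has exact order $\epsilon\tau$, with constants independent of the network and of $N\ge2$. Without the guard, and with positive self-weights, the exponent $\kappa$ determines exactly when the statement of [1, Thm. 2] on convergent signals is valid.

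We have not optimized the constants. For unequal edge weights, we have in general only the explicit bounds $\kappa_-\le\kappa\le\kappa_+$. Directed networks, and signals that depend on past selections as in gradient tracking, require further arguments.
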